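\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cmap}{c_{\mathrm{m}}}
\newcommand{\cshu}{c_{\mathrm{s}}}
\newcommand{\cred}{c_{\mathrm{r}}}
\newcommand{\LC}{L_{\mathrm{CDC}}}
\newcommand{\TC}{T_{\mathrm{CDC}}}
\allowdisplaybreaks

\begin{document}

\title{Non-Cascaded Coded Distributed Computing under a Peak Map Load: No Reduce Assignment Beats the Symmetric One at Integer Loads}
\author{Claude}
\date{Autonomous unpublished manuscript}
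\maketitle

\begin{abstract}
With limited servers and storage, the hybrid coded computing scheme of Cao \emph{et al.} is known to be optimal among weakly symmetric Reduce assignments, in which some servers share the output functions equally and the others get none. We ask what arbitrary shares can gain. We assume throughout that each function is reduced by one server. Our main result is that if each of $K$ servers maps at most a fraction $r/K$ of the files and $r$ is an integer, then every Reduce assignment needs communication load at least $\frac1r(1-\frac rK)$. Li \emph{et al.} proved this for the symmetric assignment and left general assignments open. For non-integer $r$, and a number of functions divisible by $K$, no assignment improves on the symmetric one by more than a factor $1+3/(K-1)$, and the order $1/K$ is tight. We also obtain the exact minimum execution time over all assignments in two explicit ranges of the cost parameters, when the storage holds a whole number of copies of the data and the number of functions meets a divisibility condition. Finally, a five-server example shows that weak symmetry is not always optimal.
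\end{abstract}

\section{Introduction}

In a MapReduce-type system, mapping a file at several servers allows one coded message to serve several receivers in the Shuffle phase. Li \emph{et al.} \cite{Li} showed that mapping each file at $r$ of the $K$ servers gives communication load $\frac1r(1-\frac rK)$. They proved that this coded distributed computing (CDC) scheme is optimal when all servers reduce equally many output functions, and they posed general assignments as an open problem \cite[Remark~2]{Li}. Some limit on the work of a single server is needed here, since otherwise load zero is possible \cite{WoolseyHet}. We use the peak Map load, as in \cite{Yu,Cao}.

Yu \emph{et al.} \cite{Yu} minimized the execution time over all assignments when servers and storage are unlimited. Their scheme has \emph{solvers}, which reduce one function each, and \emph{helpers}, which only map and send. Cao \emph{et al.} \cite{Cao} limited both the number of servers and the total storage, and combined the two schemes. Their converse covers \emph{weakly symmetric} assignments, where all solvers have the same share. Unequal shares have been used in heterogeneous networks, with guarantees up to constant factors \cite{WoolseyHet,XuTao}. For a given placement and assignment, \cite{WangWu} gives sufficient conditions for the bound of \cite{Yu} to be tight.

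Solvers and helpers are two extremes, and a server could be something in between. This leads to three questions about identical servers with limited resources. 1) Can graded shares beat the CDC load? 2) When can the minimum execution time be found without any assumption on the shares? 3) Does weak symmetry ever cost anything?

We study the non-cascaded case, in which each function is reduced once. The answer to the first question is no at every integer load. Between integer loads the largest possible relative gain is of order $1/K$, when $K$ divides the number of functions. For the second question we treat storage budgets that are a whole number $m$ of copies of the data. Under divisibility conditions, we give one range of costs where CDC on all $K$ servers is optimal and another where it is optimal to use only $m$ servers. The answer to the third question is yes. To our knowledge, an exact converse over all assignments was previously published only for abundant servers \cite{Yu}. We do not determine the exact optimum at non-integer loads.

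We take from \cite{Yu} its bound for a fixed design and the device of merging servers. That bound alone can fall well below the CDC load when the shares are unequal. The new step is a dichotomy. Either some set of heavily loaded servers already needs the full CDC load for itself, or the shares are so close to uniform that the bound of \cite{Yu} suffices. Both halves use the fact that a file has an integer number of copies, and at integer loads their thresholds coincide.

\section{Problem Formulation}

The model is that of \cite{Cao} with $s=1$. There are $N$ files, $Q$ output functions, and a set $\cK=\{1,\dots,K\}$ of $K\ge2$ nodes. Function $q$ is computed from $V$-bit intermediate values $v_{q,1},\dots,v_{q,N}$, where $v_{q,n}$ is obtained by mapping file $n$.

\subsubsection{Map Phase}
Node $k$ stores a set $\cM_k$ of files and obtains $v_{q,n}$ for all $q$ and all $n\in\cM_k$. Each file is stored somewhere. The total storage obeys $\sum_k|\cM_k|\le M$, and we write $m\triangleq M/N\in[1,K]$.

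\subsubsection{Shuffle Phase}
Node $k$ broadcasts $\ell_k$ bits, which may be any function of its own intermediate values.

\subsubsection{Reduce Phase}
The functions are partitioned into sets $\cW_1,\dots,\cW_K$, which may be empty and may have any sizes. Node $k$ must recover $v_{q,n}$ for all $q\in\cW_k$ and all $n$, whatever the intermediate values are. Its \emph{share} is $w_k\triangleq|\cW_k|/Q$. The assignment is \emph{symmetric} if all shares are equal, and \emph{weakly symmetric} if all nonzero shares are equal.

\begin{definition}[Loads and Execution Time]
The peak load and the communication load of a scheme are
\[
p\triangleq\max_k\frac{|\cM_k|}{N},\qquad L\triangleq\frac{\sum_k\ell_k}{NQV}.
\]
For constants $\cmap,\cshu,\cred>0$, its execution time is
\[
T\triangleq\cmap p+\cshu L+\cred\max_k|\cW_k|.
\]
\end{definition}

\begin{definition}[Optimal Values]
Fix $K$, $Q$ and $m$. Let $T^*$ be the infimum of $T$ over all placements, Reduce assignments and shuffles. Let $L^*(p,m)$ be the infimum of $L$ over those of peak load at most $p$, and put $L^*(p)\triangleq L^*(p,K)$. As in \cite{Li,Yu}, $N$ and $V$ may be taken large: the infima range over them too.
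\end{definition}

Our lower bounds hold for every $N$ and $V$. For a vector $x$ indexed by nodes, write $x(\cH)\triangleq\sum_{k\in\cH}x_k$. For a real number $a$, write $a^\pm\triangleq\max\{\pm a,0\}$. For an integer $t\ge1$, the line that agrees with $1/x$ at $t$ and $t+1$ is
\begin{equation}\label{eq:chord}
\lambda_t(x)\triangleq\frac{2t+1-x}{t(t+1)}
=\frac1x-\frac{(t-x)(t+1-x)}{x\,t(t+1)}.
\end{equation}
Let $h(r)\triangleq\lambda_{\lfloor r\rfloor}(r)$, so that $h(r)=1/r$ at integers. By \cite[Theorem~1]{Li}, if $K\mid Q$ and $1/K\le p\le1$, the optimal load under the symmetric assignment is
\[
\LC(p)\triangleq h(Kp)-1/K.
\]

Throughout, $\cR$ is the set of nodes that store a uniformly random file, and $J\triangleq|\cR|$. A scheme with peak load at most $p$ has $\Pr(k\in\cR)\le p$ for all $k$, and hence $\E[w(\cR)]\le p$. Also, $\E[J]=\sum_k|\cM_k|/N$.

\section{Motivation and Examples}

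Asymmetry can help even when all nodes map equally many files.

\begin{example}\label{ex:helper}
The following is an instance of the hybrid scheme of \cite{Cao}. Let $K=3k$ and $6k\mid Q$. Use $2k$ solvers with equal shares and $k$ helpers. Store each file at one solver, and store half of the files at one helper as well, evenly in both cases. Every node maps a fraction $p=3/(2K)$. For the files they hold, the helpers send XORs that serve two solvers each. The other values are sent uncoded. Thus
\[
L=(1-p)\Big(\frac14+\frac12\Big)=\frac34-\frac9{8K},
\]
whereas $\LC(p)=\frac34-\frac1K$. The ratio $\LC(p)/L$ exceeds $1+\frac1{6K}$.
\end{example}

The known converse, recalled in Lemma~\ref{lem:Yu}, reads
\begin{equation}\label{eq:basic}
L\ge\E\Big[\frac{1-w(\cR)}{J}\Big].
\end{equation}
For symmetric shares $w(\cR)=J/K$, and convexity gives $\LC$. For general shares, a placement can make the numerator large exactly when the denominator is large.

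\begin{example}\label{ex:fail}
Let $K=4$ and $w=(1-3\epsilon,\epsilon,\epsilon,\epsilon)$ with $0<\epsilon<1/12$. Store half of the files at Node 1 only and the other half at Nodes 2, 3 and 4. Then $p=1/2$ and $\LC(p)=1/4$, but \eqref{eq:basic} gives only $1/6+\epsilon$. There are no helpers, so merging helpers as in \cite{Yu,Cao} changes nothing.
\end{example}

In Example~\ref{ex:fail}, Node 1 alone needs load $(1-3\epsilon)/2$. Our converse shows that at integer loads, whenever \eqref{eq:basic} falls short, some set of nodes plays this role.

\section{Main Results}

The first theorem makes no assumption on $Q$ or on the shares.

\begin{theorem}\label{thm:conv}
Let $0<p\le1$ and $r\ge1$. Consider any scheme with peak load at most $p$ and $\sum_k|\cM_k|\le rN$.
\begin{enumerate}
\item[(a)] If $r$ is an integer and $p\le\max\{\frac rK,\frac1{r+1}\}$, then
\[
L\ge\frac{1-p}{r}.
\]
\item[(b)] If $r$ is an integer and $p\ge r/K$, then
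\[
L\ge\frac1r-\frac1K-\frac2r\Big(p-\frac rK\Big).
\]
\item[(c)] For every real $r\ge1$,
\[
L\ge\frac{(1-p)\,h(r)}{1+p/\lfloor r\rfloor}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Sections~\ref{sec:subset} and~\ref{sec:load}.
\end{proof}

\begin{theorem}\label{thm:trade}
The following hold over all Reduce assignments.
\begin{enumerate}
\item[(a)] Let $r\in\{1,\dots,K\}$, and suppose $K\mid Q$ or $Q\ge(r-1)K$. Then
\[
L^*\Big(\frac rK\Big)=\frac1r\Big(1-\frac rK\Big).
\]
\item[(b)] If $K\mid Q$, then for all $p\in[1/K,1]$,
\[
\frac{K-1}{K+2}\,\LC(p)\le L^*(p)\le\LC(p).
\]
\item[(c)] If $m$ is an integer, $m/K\le p\le1$, and $\lfloor m/p\rfloor$ divides $Q$, then
\[
\frac{1-p}{m+p}\le L^*(p,m)\le\frac{1-p}{m}.
\]
The upper bound is exact if also $p\le1/(m+1)$.
\end{enumerate}
\end{theorem}
\begin{proof}
The schemes are in Section~\ref{sec:ach} and the lower bounds in Section~\ref{sec:load}.
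\end{proof}

\begin{remark}
By Example~\ref{ex:helper}, the order $1/K$ of the relative gap in (b) cannot be improved. The restriction to the non-cascaded case is needed. When each function is reduced twice, the symmetric assignment is already beaten at $K=4$, $r=2$ \cite[Example~1]{WoolseyCas}.
\end{remark}

\begin{theorem}\label{thm:time}
The minimum execution time over all Reduce assignments satisfies the following.
\begin{enumerate}
\item[(a)] Let $m$ be an integer, and suppose $K\mid Q$ or $Q\ge(m-1)K$. If
\begin{equation}\label{eq:range}
\frac2m\le\frac{\cmap}{\cshu}\le\frac{K}{m(m+1)},
\end{equation}
then
\[
T^*=\cmap\frac mK+\cshu\Big(\frac1m-\frac1K\Big)+\cred\Big\lceil\frac QK\Big\rceil.
\]
When $K\mid Q$, the left inequality in \eqref{eq:range} may be relaxed to $\cshu\le m\cmap/2+\cred Q$.
\item[(b)] If $m$ is an integer dividing $Q$ and $\cshu\ge(m+1)\cmap+\cred Q$, then $T^*=\cmap+\cred Q/m$. This is attained with only $m$ nodes.
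\item[(c)] Let $K\mid Q$ and let $m$ be real. If $m=K$ or $\cmap/\cshu\ge2/\lfloor m\rfloor$, then $\frac{K-1}{K+2}\TC\le T^*\le\TC$, where
\[
\TC\triangleq\min_{\frac1K\le p\le\frac mK}\big\{\cmap p+\cshu\LC(p)\big\}+\cred\frac QK.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Sections~\ref{sec:ach} and~\ref{sec:time}.
\end{proof}

\begin{remark}
The right inequality in \eqref{eq:range} says that storage is the bottleneck: CDC would be at least as fast with $m+1$ copies as with $m$. Under the hypotheses of (a), neither helpers nor graded shares improve on a balanced assignment.
\end{remark}

Outside these ranges, graded shares can win.

\begin{theorem}\label{thm:graded}
Let $K=5$, $m\ge2$, $20\mid Q$, $(\cmap,\cshu)=(13,6)$ and $\cred Q<1/39$. A scheme with shares $(7,7,6,0,0)/20$ has execution time
\[
7-\frac1{260}+\frac{7}{20}\cred Q.
\]
Every scheme with a weakly symmetric assignment has execution time at least $7+\cred Q/5$, which is strictly larger.
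\end{theorem}
\begin{proof}
See Sections~\ref{sec:ach} and~\ref{sec:weak}.
\end{proof}

\begin{remark}
The gain in Theorem~\ref{thm:graded} is small, but it shows that weak symmetry cannot be deleted from the hypotheses of \cite[Theorem~1]{Cao}. We leave open the exact value of $L^*(p)$ for non-integer $Kp$. We also leave open whether Theorem~\ref{thm:conv}(a) holds without its restriction on $p$.
\end{remark}

\section{Achievable Schemes}\label{sec:ach}

All the schemes use the XOR delivery of \cite{Li} with segments of unequal length, as in \cite{Kiamari,WangWu}. We include the short argument.

\begin{lemma}\label{lem:deliver}
Suppose every file is stored at exactly $r$ nodes and $r\mid V$. For a set $\cC$ of $r+1$ nodes and $k\in\cC$, let $D_k$ be $|\cW_k|V$ times the number of files stored exactly at $\cC\setminus\{k\}$. If
\begin{equation}\label{eq:balance}
(r-1)D_k\le\sum_{i\in\cC\setminus\{k\}}D_i
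\end{equation}
for all such $\cC$ and $k$, then $L=(1-\E[w(\cR)])/r$ is achievable.
\end{lemma}
\begin{proof}
Fix $\cC$. Put $S=\frac1r\sum_{i\in\cC}D_i$ and $y_i=S-D_i$. By \eqref{eq:balance}, $y_i\ge0$. Also $\sum_{i\ne k}y_i=D_k$. Cut the $D_k$ bits that Node $k$ needs from $\cC\setminus\{k\}$ into segments of lengths $y_i$, $i\ne k$. Node $i$ broadcasts the XOR of the $r$ segments labeled $i$. Each other node of $\cC$ knows all of them but its own, and so decodes. This takes $\sum_iy_i=S$ bits and delivers $rS$ bits. Every missing value belongs to exactly one $\cC$, and $NQV(1-\E[w(\cR)])$ bits are missing in total.
\end{proof}

If the files form groups with different $r$, we apply the lemma to each group.

\subsubsection{Balanced shares}
Spread the files evenly over the $r$-subsets of $\cK$. Give each node $q$ or $q+1$ functions, where $q=\lfloor Q/K\rfloor$. Condition \eqref{eq:balance} holds if the shares are equal. It also holds if $(r-1)(q+1)\le rq$, that is, if $q\ge r-1$. The peak load is $r/K$, the storage is $rN$, and $L=\frac1r(1-\frac rK)$. This gives the upper bounds in Theorems~\ref{thm:trade}(a) and~\ref{thm:time}(a).

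When $K\mid Q$, dividing the files between two consecutive values of $r$ achieves $\LC(p)$ with storage $KpN$. This gives the upper bounds in Theorems~\ref{thm:trade}(b) and~\ref{thm:time}(c). Here and below, an irrational $p$ is approached from below by rationals.

\subsubsection{Fewer solvers}
For Theorem~\ref{thm:trade}(c) we use the hybrid scheme of \cite{Cao}. Take $n=\lfloor m/p\rfloor\ge m$ solvers with equal shares, and put $\sigma=m-np\in[0,p)$. If $\sigma>0$, then $n<m/p\le K$, so one more node is available as a helper. Store a fraction $\sigma$ of the files at the helper and, evenly, at the $(m-1)$-subsets of solvers. Spread the rest evenly over the $m$-subsets of solvers.

Each file has $m$ copies, and each solver maps a fraction $(m-\sigma)/n=p$. In every set $\cC$ of these nodes the solvers have equal $D_k$ and there is at most one helper, so \eqref{eq:balance} holds. Hence $L=(1-p)/m$. The case $p=1$ gives the upper bound in Theorem~\ref{thm:time}(b).

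\subsubsection{Graded shares}
For Theorem~\ref{thm:graded} it suffices to take $Q=20$, since the scheme can be repeated for each batch of 20 functions. Nodes 1, 2 and 3 reduce 7, 7 and 6 functions. Place $N=52$ files as follows, where the first three columns occur once for each $i\in\{4,5\}$.
\begin{center}
\footnotesize\setlength{\tabcolsep}{3pt}
\begin{tabular}{lccccccc}
\toprule
Nodes&$\{1,i\}$&$\{2,i\}$&$\{3,i\}$&$\{1,3\}$&$\{2,3\}$&$\{1\}$&$\{2\}$\\
Files&7&7&6&4&4&2&2\\
\bottomrule
\end{tabular}
\end{center}
Every node stores 20 files, so $p=5/13$ and the total storage is $100<2N$.

Each of Nodes 4 and 5 sends $49$, $42$ and $42$ XORs of two values to the pairs $\{1,2\}$, $\{1,3\}$ and $\{2,3\}$, respectively. Node 3 acts as a helper for the pair $\{1,2\}$ and sends it $28$ XORs. The four unreplicated files need $13$ uncoded values each. Therefore
\[
L=\frac{2\cdot133+28+52}{52\cdot20}=\frac{173}{520},\qquad 13p+6L=7-\frac1{260}.
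\]

\section{Converse Proof}

\subsection{Lower bound from a subset of the nodes}\label{sec:subset}

The only information-theoretic input is the following result.

\begin{lemma}[{\cite[Lemma~1]{Yu}}]\label{lem:Yu}
Fix any placement and any Reduce assignment on any number of nodes. Suppose that $a_{j,d}$ intermediate values are known to exactly $j$ nodes and needed by exactly $d$ other nodes. Then every valid shuffle satisfies
\[
\sum_k\ell_k\ge V\sum_{j,d\ge1}a_{j,d}\,\frac{d}{j+d-1}.
\]
\end{lemma}

In our model $d\le1$, which gives \eqref{eq:basic}. Now fix $\cH\subseteq\cK$. Remove the nodes outside $\cH$ together with their functions, and add one node that stores all files and sends the messages of the removed nodes. This is a variant of the merging step in \cite{Yu}. The shuffle stays valid and has the same length, so Lemma~\ref{lem:Yu} gives
\begin{equation}\label{eq:merged}
L\ge\E\Big[\frac{w(\cH\setminus\cR)}{1+|\cR\cap\cH|}\Big].
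\end{equation}

The numerator and denominator in \eqref{eq:merged} may still be correlated. The next lemma shows that this does no harm when the numerator varies by at most one.

\begin{lemma}\label{lem:round}
Let $c\ge1$. Let $I$ be a random positive integer and $U$ a random variable in $[c-1,c]$, with any joint law. If $\E[U]\ge\E[I]$, then $\E[U/I]\ge1$.
\end{lemma}
\begin{proof}
With $n=\lfloor c\rfloor$,
\begin{equation}\label{eq:pivot}
\frac UI=1+\frac{U-I}{n}+\frac{(U-I)(n-I)}{nI}.
\end{equation}
If $I<n$, then $I\le c-1\le U$. If $I>n$, then $I>c\ge U$. So the last term is never negative. Now take expectations.
\end{proof}

\begin{lemma}\label{lem:subset}
Every scheme with peak load at most $p\le1$ satisfies
\[
L\ge(1-p)\max_{\cH\subseteq\cK}\frac{w(\cH)}{1+p|\cH|}.
\]
\end{lemma}
\begin{proof}
Let $\cH$ attain the maximum, and call it $\mu>0$. For $k\in\cH$, comparison with $\cH\setminus\{k\}$ gives
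\[
w(\cH)-w_k\le\mu(1+p|\cH|-p)=w(\cH)-\mu p.
\]
Hence the numbers $z_k=w_k/\mu-p$, $k\in\cH$, are nonnegative. They sum to $1$. Put
\[
I=1+|\cR\cap\cH|,\qquad U=1+p|\cH|+p-z(\cR\cap\cH).
\]
Then $w(\cH\setminus\cR)=\mu(U-pI)$. The variable $U$ lies in $[c-1,c]$ with $c=1+p|\cH|+p$. Since $\Pr(k\in\cR)\le p$ for all $k$, we have $\E[U]\ge1+p|\cH|\ge\E[I]$. By \eqref{eq:merged} and Lemma~\ref{lem:round},
\[
L\ge\mu\big(\E[U/I]-p\big)\ge\mu(1-p).\qedhere
\]
\end{proof}

It follows that a scheme with a small load cannot have many large shares.

\begin{lemma}\label{lem:dich}
Let the peak load be at most $p\le1$. Let $\gamma>0$ and $e_k\triangleq\gamma w_k-p$. If $L<(1-p)/\gamma$, then
\[
\sum_ke_k^+<1\qquad\text{and}\qquad\sum_ke_k^-<1+Kp-\gamma.
\]
\end{lemma}
\begin{proof}
For $\cH=\{k:e_k>0\}$ we have $\gamma w(\cH)=p|\cH|+\sum_ke_k^+$. If the last sum were at least $1$, Lemma~\ref{lem:subset} would give $L\ge(1-p)/\gamma$. The second inequality follows from the first and $\sum_ke_k=\gamma-Kp$.
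\end{proof}

\subsection{Lower bounds on the communication load}\label{sec:load}

\subsubsection{Proof of Theorem~\ref{thm:conv}(a) and (b)}
The bound in (b) equals $\frac{1-p}r-\frac1r(p-\frac rK)$. So both parts hold if $L\ge(1-p)/r$, and we may assume otherwise. Apply Lemma~\ref{lem:dich} with $\gamma=r$, and put $U=r-e(\cR)$ and $g=Kp-r$. Then
\begin{equation}\label{eq:U}
r-1<U<r+1+g,\qquad U\le r+pJ,
\end{equation}
where the last inequality uses $e_k\ge-p$. Since $r(1-w(\cR))=U-pJ$,
\begin{align*}
r\,\frac{1-w(\cR)}J&=1-w(\cR)+\frac{r-J}{r}\Big(\frac UJ-p\Big)\\
&=1-w(\cR)+\frac{(1-p)(r-J)}{r}-\frac Yr,
\end{align*}
where $Y\triangleq(J-r)(U-J)/J$. Using \eqref{eq:basic}, $\E[w(\cR)]\le p$ and $\E[J]\le r$, we get
\begin{equation}\label{eq:Y}
rL\ge1-p-\E[Y]/r.
\end{equation}

If $J=r$, then $Y=0$. If $J<r$, then $J\le r-1<U$ because $r$ is an integer, so $Y\le0$. It remains to consider $J=r+x$ with an integer $x\ge1$. In that case \eqref{eq:U} gives
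\begin{equation}\label{eq:Ytwo}
Y\le\frac xJ\,g\qquad\text{and}\qquad Y\le x\Big(p-\frac xJ\Big).
\end{equation}

If $p\le r/K$, then $g\le0$. If $p\le1/(r+1)$, then $p\le x/J$. Either way $Y\le0$, and \eqref{eq:Y} proves (a).

For (b), let $\delta=p-r/K\ge0$, so that $g=K\delta$. By \eqref{eq:Y}, it suffices to show $Y\le r\delta$.
\begin{itemize}
\item If $x/J\le r/K$, the first bound in \eqref{eq:Ytwo} gives $Y\le r\delta$.
\item If $x/J>r/K$ and $x\le r$, the second gives $Y\le x\delta\le r\delta$.
\item If $x>r$, the second bound and $J\le K$ give
\begin{align*}
Y&\le-x(1-p)+\frac{xr}J\\
&\le-r(1-p)+r\Big(1-\frac rJ\Big)\le r\delta.
\end{align*}
\end{itemize}
This proves (b).

\subsubsection{Proof of Theorem~\ref{thm:conv}(c)}
Let $t=\lfloor r\rfloor$ and $\gamma=(1+p/t)/h(r)$. Since $h(r)\le1/t$, we have $\gamma\ge t$. Suppose that $L<(1-p)/\gamma$. By Lemma~\ref{lem:dich}, the variable $Z=\sum_{k\in\cR}e_k^+$ satisfies $0\le Z<1$ and $\E[Z]\le p$. Also $\gamma w(\cR)\le pJ+Z$, so \eqref{eq:basic} gives
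\[
\gamma L\ge\E\Big[\frac{\gamma-Z}J\Big]-p.
\]
By \eqref{eq:chord},
\[
\frac{\gamma-Z}J-\gamma\lambda_t(J)+\frac Zt
=\frac{t-J}{Jt}\Big(\gamma\,\frac{t+1-J}{t+1}-Z\Big).
\]
The right side vanishes at $J=t$. For $J\ge t+1$ both factors are nonpositive. For $J\le t-1$ both are nonnegative, because $2\gamma/(t+1)\ge1>Z$. Since $\lambda_t$ is affine and decreasing and $\E[J]\le r$,
\[
\gamma L\ge\gamma h(r)-p/t-p=1-p.
\]
This contradiction proves (c).

\subsubsection{Lower bounds in Theorem~\ref{thm:trade}}
A peak load of at most $p$ forces $\sum_k|\cM_k|\le KpN$. So part (a) follows from Theorem~\ref{thm:conv}(a). Part (c) follows from Theorem~\ref{thm:conv}(a) and (c) with $r=m$. Part (b) follows from Theorem~\ref{thm:conv}(c) once we show that, for $r=Kp\in[1,K]$,
\begin{equation}\label{eq:ratio}
\frac{(1-p)h(r)}{1+p/\lfloor r\rfloor}\ge\frac{K-1}{K+2}\,\LC(p).
\end{equation}
Both sides vanish at $r=K$. Otherwise write $r=t+\beta$ with an integer $1\le t\le K-1$ and $0\le\beta<1$. By \eqref{eq:chord},
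\[
\LC(p)-(1-p)h(r)=\frac{rh(r)-1}K=\frac{\beta(1-\beta)}{Kt(t+1)}.
\]
From $h(r)\ge1/(t+1)$ and $K-r\ge(1-\beta)(K-t)$ we get
\[
(1-p)h(r)\ge\frac{(1-\beta)(K-t)}{K(t+1)}.
\]
Hence
\[
\frac{\LC(p)}{(1-p)h(r)}\le1+\frac{\beta}{t(K-t)}\le\frac K{K-1}.
\]
Finally $1+p/t\le(K+2)/K$, which gives \eqref{eq:ratio}.

\subsection{Lower bounds on the execution time}\label{sec:time}

Theorem~\ref{thm:conv}(b) limits how fast the load can fall as $p$ rises above $m/K$. We also need to know how fast it must rise as $p$ falls below $m/K$.

\begin{lemma}\label{lem:left}
If a scheme has peak load $p$ and $m\ge Kp$ is an integer, then
\[
L\ge\lambda_m(Kp)-\frac1K=\frac1m-\frac1K+\frac{m-Kp}{m(m+1)}.
\]
\end{lemma}
\begin{proof}
Let $r=Kp\ge1$. The lines $\lambda_m$ and $\lambda_{m+1}$ meet at $m+1$ and the first is steeper, so $\lambda_m(r)\ge\lambda_{m+1}(r)$ for $m\ge r$. Thus it suffices to treat $m=\lceil r\rceil$. If $r$ is an integer, Theorem~\ref{thm:conv}(a) applies. So assume $\alpha=m-r\in(0,1)$, and hence $m\ge2$.

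Add files to the nodes until each stores exactly $pN$. The shuffle stays valid, and now $\Pr(k\in\cR)=p$ for all $k$ and $\E[J]=r$.

\emph{Case $m\ge3$.} By \eqref{eq:chord}, $(1-p)/r\ge\lambda_m(r)-1/K$, so we may assume $L<(1-p)/r$. Apply Lemma~\ref{lem:dich} with $\gamma=r$. Then $U=r-e(\cR)$ satisfies $|U-r|<1$. Also $\E[U]=r$, because $\sum_ke_k=0$. Use \eqref{eq:basic} and the identity \eqref{eq:pivot} with $I=J$ and $n=m$:
\[
rL\ge\E\Big[\frac UJ\Big]-p=1-p+\frac1m\E\Big[\frac{(U-J)(m-J)}J\Big].
\]
We claim that
\begin{equation}\label{eq:point}
\frac{(U-J)(m-J)}J\ge-\frac{\alpha(m+1-J)}{m+1}.
\end{equation}
\begin{itemize}
\item For $J\le m-2$ and for $J=m$, the left side is nonnegative and the right side is negative.
\item For $J=m-1$ we have $U-J>-\alpha$, and $1/(m-1)\le2/(m+1)$ since $m\ge3$.
\item For $J=m+x$ with $x\ge1$ we have $J-U>x-1+\alpha\ge\alpha x$. The left side is thus at least $\alpha x^2/(m+x)\ge\alpha x/(m+1)$. The right side is $\alpha(x-1)/(m+1)$.
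\end{itemize}
Taking expectations in \eqref{eq:point} and using \eqref{eq:chord},
\[
rL\ge1-p-\frac{\alpha(1+\alpha)}{m(m+1)}=r\lambda_m(r)-p.
\]
Dividing by $r=Kp$ gives the result.

\emph{Case $m=2$.} Here $\lambda_2(r)=(5-r)/6$. If some $w_k>2/3$, then \eqref{eq:merged} with $\cH=\{k\}$ gives $L\ge\frac23(1-r/K)$. This is at least $\lambda_2(r)-1/K$, because $K(r-1)\ge2(r-1)\ge4r-6$.

Otherwise $(1-w(\cR))/J$ is at least $1/3$ when $J=1$, and it is at most $1/3$ when $J\ge3$. Therefore
\begin{align*}
\frac{1-w(\cR)}J&=\frac{1-w(\cR)}2+\frac{2-J}2\cdot\frac{1-w(\cR)}J\\
&\ge\frac{1-w(\cR)}2+\frac{2-J}6.
\end{align*}
By \eqref{eq:basic} and $p\le2/K$, we get $L\ge\frac{1-p}2+\frac{2-r}6\ge\lambda_2(r)-\frac1K$.
\end{proof}

We now prove the lower bounds in Theorem~\ref{thm:time}. Take any scheme within the storage budget. Let $p$ be its peak load and $\rho=\max_kw_k$, so that
\[
T=\cmap p+\cshu L+\cred Q\rho,\qquad Q\rho\ge\lceil Q/K\rceil.
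\]
Since $w(\cR)\le\rho J$, \eqref{eq:basic} and Jensen's inequality give
\begin{equation}\label{eq:rho}
L\ge1/m-\rho.
\end{equation}

\subsubsection{Part (a)}
Put $p_0=m/K$ and $L_0=1/m-1/K$. By Lemma~\ref{lem:left} and Theorem~\ref{thm:conv}(b),
\begin{equation}\label{eq:support}
L-L_0\ge
\begin{cases}
\frac{K}{m(m+1)}(p_0-p),&p\le p_0,\\[2pt]
-\frac2m(p-p_0),&p\ge p_0.
\end{cases}
\end{equation}
Under \eqref{eq:range}, both cases give $\cmap p+\cshu L\ge\cmap p_0+\cshu L_0$. Adding the Reduce time gives the stated value.

The left inequality in \eqref{eq:range} was used only for $p\ge p_0$. Under the relaxed condition, write $\cshu=c'+c''$ with $0\le c'\le m\cmap/2$ and $0\le c''\le\cred Q$. For $p\ge p_0$, multiply \eqref{eq:support} by $c'$ and \eqref{eq:rho} by $c''$ and add. This yields
\[
\cshu(L-L_0)\ge-\cmap(p-p_0)-\cred Q(\rho-1/K),
\]
which is the claim when $K\mid Q$.

\subsubsection{Part (b)}
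Theorem~\ref{thm:conv}(c) gives $L\ge(1-p)/(m+1)$. With \eqref{eq:rho},
\begin{align*}
\cshu L&\ge(m+1)\cmap L+\cred QL\\
&\ge\cmap(1-p)+\cred Q(1/m-\rho).
\end{align*}
Hence $T\ge\cmap+\cred Q/m$.

\subsubsection{Part (c)}
If $p\le m/K$, the claim follows from Theorem~\ref{thm:trade}(b). This covers $m=K$. Otherwise let $t=\lfloor m\rfloor$ and $\varphi(x)=(1-x)h(m)/(1+x/t)$. Theorem~\ref{thm:conv}(c) gives $L\ge\varphi(p)$. On $[0,1]$,
\[
|\varphi'(x)|\le h(m)(1+1/t)\le2/t\le\cmap/\cshu.
\]
So $\cmap p+\cshu L\ge\cmap m/K+\cshu\varphi(m/K)$, and \eqref{eq:ratio} with $r=m$ finishes the proof.

\subsection{Weakly symmetric assignments on five nodes}\label{sec:weak}

Let $K=5$, and suppose that $n$ solvers have equal shares. For a random file, let $I$ be the number of solvers that store it. Let $A=1$ if some helper stores it, and $A=0$ otherwise. Then $\E[I]\le np$ and $\E[A]\le(5-n)p$. Merge the helpers into one node that stores the union of their files, as in \cite{Yu,Cao}. Lemma~\ref{lem:Yu} gives
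\[
L\ge\E\Big[\frac{1-I/n}{I+A}\Big].
\]
The table lists numbers $x_n,y_n\ge0$ with $nx_n+(5-n)y_n=13/6$, and the values of
\[
f_n(I,A)=\frac{1-I/n}{I+A}+x_nI+y_nA
\]
at all possible pairs $(I,A)$ with $I+A\le2$.
\begin{center}
\footnotesize\setlength{\tabcolsep}{4pt}
\begin{tabular}{ccccccc}
\toprule
$n$&$x_n$&$y_n$&$(0,1)$&$(1,0)$&$(1,1)$&$(2,0)$\\
\midrule
1&$7/6$&$1/4$&$5/4$&$7/6$&$17/12$&--\\
2&$2/3$&$5/18$&$23/18$&$7/6$&$43/36$&$4/3$\\
3&$1/2$&$1/3$&$4/3$&$7/6$&$7/6$&$7/6$\\
4&$11/24$&$1/3$&$4/3$&$29/24$&$7/6$&$7/6$\\
5&$13/30$&$0$&--&$37/30$&--&$7/6$\\
\bottomrule
\end{tabular}
\end{center}
Every possible pair with $I+A\ge3$ has $x_nI+y_nA\ge5/4$; note that $A=0$ when $n=5$. So $f_n\ge7/6$ always, and taking expectations gives $L+\frac{13}6p\ge\frac76$.

With $(\cmap,\cshu)=(13,6)$ and $\max_k|\cW_k|\ge Q/5$, this means $T\ge7+\cred Q/5$. The graded scheme of Section~\ref{sec:ach} is faster when $\frac3{20}\cred Q<\frac1{260}$, that is, when $\cred Q<1/39$. This proves Theorem~\ref{thm:graded}.

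\end{document}
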